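\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{parskip}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dW}[1]{d_{\mathrm{W},#1}}
\newcommand{\m}[2]{m^{(#1)}_{#2}}
\newcommand{\dt}[1]{d^{(#1)}}
\newcommand{\Hm}{\mathcal{H}}
\newcommand{\mean}{\mathrm{mean}}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\con}{\mathrm{con}}
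\newcommand{\dis}{\mathrm{dis}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{The Wasserstein Transform and Rectifiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Wasserstein Transform (WT) replaces the distance between two data points by the $\ell^1$-Wasserstein distance between their neighborhoods. It was proposed for removing noise from data in a general metric space, which raises the question of what it treats as signal. We prove that a probability measure on a complete separable metric space is $n$-rectifiable if and only if, at almost every point, it has a positive and finite $n$-dimensional density and WT asymptotically does not shorten distances. This is a counterpart of Preiss's density theorem which holds in every metric space and involves no comparison with a model space. The main step is a rigidity theorem: if all balls of radius $r$ have mass $r^s$ and WT shortens no distance at any scale, then the space is a finite dimensional normed space. We also show that WT contracts every measure with positive and finite lower and upper densities of non-integer dimension, that such density bounds suffice for a characterization in Hilbert and $\mathrm{CAT}(0)$ spaces, and that rigidity persists for finite data sets. These results fail for the $\ell^p$-Wasserstein distance when $p>1$.
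\end{abstract}

\tableofcontents

\section{Introduction}

To understand a denoising method, one has to know which data it leaves alone. A moving average, for instance, preserves affine functions, and this is why it does not damage a differentiable signal to first order. The \emph{Wasserstein Transform} (WT) of \citet{jmsw} is a denoising method for data which come with nothing more than a distance $d$ and a measure $\alpha$. In its basic form, it represents a point $x$ by the normalized restriction $\m{\eps}{x}$ of $\alpha$ to the ball $B_\eps(x)$, and returns the distance
\[\dt{\eps}(x,y)\coloneqq\dW{1}\big(\m{\eps}{x},\m{\eps}{y}\big).\]
Its authors showed that the WT framework contains the mean shift algorithm and that $\dt{\eps}$ is stable under perturbations of $\alpha$. They also observed that on a Riemannian manifold its effect is described by the expansion of \citet{ollivier}, by which distances of order $\eps$ change only by $O(\eps^3)$. Here we study the converse question: \emph{which data does WT leave unchanged to leading order?}

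There is no evident reason for the answer to involve $\R^n$, since the definition of WT mentions no dimension, no linear structure and no curves. In fact, if one uses the $\ell^2$-Wasserstein distance instead, the fractal $(\R,|x-y|^{1/2})$ is preserved exactly at every scale. For the $\ell^1$-Wasserstein distance, however, the answer is \emph{rectifiability}, the measure theoretic form of the manifold hypothesis. We prove in Theorem \ref{thm:main} that in every complete separable metric space
\[
\alpha\text{ is $n$-rectifiable}\quad\Longleftrightarrow\quad
\begin{array}{l}
\text{at $\alpha$-almost every $x$, the limit }\lim_{r\to0}\alpha(B_r(x))/r^n\in(0,\infty)\\
\text{exists and WT is asymptotically non-contracting.}
\end{array}
\]
Neither condition on the right is sufficient alone. Together they also force the exponent to be an integer. Thus, among measures with a density, WT contracts all the unrectifiable ones, including those whose dimension is an integer.

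This characterization rests on a rigidity theorem (Theorem \ref{thm:rigid}), whose proof has to produce linear coordinates out of an inequality between distances. We use WT in two opposite regimes. For two small balls far from each other, non-contraction forces the independent coupling to be almost optimal. From this we deduce that the distance function from a typical remote point almost has the mean value property. For two large balls with nearby centers, non-contraction shows that the limits of these distance functions separate points in a bi-Lipschitz way. A trace computation then shows that they span a space whose dimension is the exponent of volume growth. The resulting coordinates are ones in which mean shift moves no point at any scale.

\paragraph{Related work.} In Euclidean space, the existence of an $s$-dimensional density implies that $s$ is an integer \citep{marstrand} and that the measure is rectifiable \citep{preiss}. Both statements fail in metric spaces. Substitutes are known for particular ambient geometries; see for example \citet{lorent} and \citet{merlo}. In dimension one, \citet{bate1} classified the metric measure spaces whose balls of radius $r$ have mass $r$. In higher dimensions, rectifiability in a metric space has been characterized through differentiability and families of curves \citep{bateli}, through Lipschitz maps to Euclidean space \citep{bateacta}, and through tangents which are bi-Lipschitz to $\R^n$ \citep{bate}. We use the last of these, and our contribution is to obtain such tangents from hypotheses in which $\R^n$ does not appear. We are not aware of an earlier criterion of density type which is valid for all metric spaces and all dimensions.

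Wasserstein distances have been used to study rectifiability in Euclidean space by \citet{tolsa}, \citet{adt} and \citet{dabrowski}. These works compare a measure with flat measures or with rescaled copies of itself, and so they rely on the ambient linear structure. \citet{mp} proved that an Ahlfors regular measure on Euclidean space is flat if all balls centered on its support have their barycenters at their centers.

Several ideas in our proofs have classical sources. Comparing a trace with the growth exponent, and arguing at a point where a ball touches the support, are borrowed from \citet{marstrand} and \citet{mp}. Dimension bounds for spaces of harmonic functions go back to \citet{cm} and \citet{li}. \citet{rs} used harmonic Busemann functions to prove that harmonic manifolds of polynomial volume growth are flat.

\paragraph{Organization of the paper.} Section \ref{sec:prelim} fixes terminology and states the results which we quote. Section \ref{sec:framework} defines contraction under WT and gives examples. Section \ref{sec:theory} contains the main theorems and derives them from two structural results. The longer proofs are collected in Section \ref{sec:proofs}.

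\section{Preliminaries}\label{sec:prelim}

\subsection{Basic concepts about metric measure spaces}

\paragraph{Densities.} A \emph{metric measure space} $(X,d,\alpha)$ is a complete separable metric space with a Borel measure which has full support and is finite on bounded sets. Balls $B_r(x)$ are closed. Throughout, $s>0$ is a real number. We say that $\alpha$ has \emph{bounded $s$-densities} if for $\alpha$-almost every $x$
\[0<\liminf_{r\to0}\frac{\alpha(B_r(x))}{r^s}\leq\limsup_{r\to0}\frac{\alpha(B_r(x))}{r^s}<\infty.\]
We say that $\alpha$ \emph{has an $s$-density} if, in addition, the two limits agree almost everywhere. A measure with bounded $s$-densities satisfies the Lebesgue differentiation theorem \citep[Section 3.4]{hkst}.

A metric measure space $(Y,d,\mu)$ is \emph{Ahlfors $s$-regular} with constant $C_0$ if
\[C_0^{-1}r^s\leq\mu(B_r(x))\leq C_0r^s\quad\text{for all $x\in Y$ and $r>0$}.\]
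It is \emph{$s$-uniform} if this holds with $C_0=1$. Such spaces are unbounded and their balls are compact.

\paragraph{Tangents.} Pointed spaces $(X_j,d_j,\mu_j,o_j)$ \emph{converge} to $(Y,d,\mu,o)$ if all of them can be isometrically embedded into one complete separable space so that $o_j\to o$ and $\int\phi\,d\mu_j\to\int\phi\,d\mu$ for every bounded continuous $\phi$ with bounded support. We always take $Y$ to be the support of $\mu$. A \emph{tangent} of $\alpha$ at $x$ is a limit of the spaces $(X,d/r_j,\alpha/\alpha(B_{r_j}(x)),x)$ along a sequence $r_j\to0$.

\paragraph{Rectifiability.} Let $\Hm^s$ denote the Hausdorff measure and let $n$ be a positive integer. A measure is \emph{$n$-rectifiable} if it is absolutely continuous with respect to $\Hm^n$ and is concentrated on countably many Lipschitz images of subsets of $\R^n$. We will use the following two theorems.

\begin{theorem}[\citealp{kirchheim}; see also \citealp{ak}]\label{thm:kirchheim}
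\leavevmode
\begin{enumerate}
\item If $f:\R^n\to X$ is Lipschitz, then for almost every $z$ there is a seminorm $N_z$ such that $d(f(z+v),f(z))=N_z(v)+o(|v|)$ as $v\to0$.
\item Every finite $n$-rectifiable measure has an $n$-density.
\end{enumerate}
\end{theorem}

\begin{theorem}[{\citealp[Theorem 1.1]{bate}}]\label{thm:bate}
Let $S$ be a Borel subset of a complete metric space with $\Hm^n(S)<\infty$, and let $\nu\coloneqq\Hm^n|_S$.
\begin{enumerate}
\item If $\nu$ is $n$-rectifiable, then at $\nu$-almost every point its only tangent is an $n$-dimensional normed space with a Haar measure.
\item Suppose that at $\nu$-almost every $x$ we have $\liminf_{r\to0}\nu(B_r(x))/r^n>0$, and there is $K_x<\infty$ such that every tangent of $\nu$ at $x$ is $K_x$-bi-Lipschitz equivalent to $\R^n$. Then $\nu$ is $n$-rectifiable.
\end{enumerate}
\end{theorem}

The next lemma collects standard facts about tangents. We include a proof in Section \ref{sec:proofs}.

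\begin{lemma}\label{lm:tangents}
Let $\alpha$ be a probability measure with bounded $s$-densities. Then $\alpha$-almost all of $X$ is covered by countably many compact sets $S$ with the following properties. The measures $\alpha|_S$ and $\Hm^s|_S$ are comparable, and there is $C_0=C_0(S)$ such that at almost every $x\in S$:
\begin{enumerate}
\item $\Hm^s|_S$ has positive lower $s$-density and has the same tangents as $\alpha$;
\item every sequence $r_j\to0$ has a subsequence which defines a tangent;
\item every tangent is Ahlfors $s$-regular with constant $C_0$, and is $s$-uniform if $\alpha$ has an $s$-density.
\end{enumerate}
\end{lemma}

\subsection{Optimal transport concepts}

For probability measures $\beta,\beta'$ with bounded support, $\dW{p}(\beta,\beta')$ is the infimum of $\norm{d}_{L^p(\pi)}$ over all couplings $\pi$ of $\beta$ and $\beta'$. Kantorovich duality states that
\begin{equation}\label{eq:duality}
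\dW{1}(\beta,\beta')=\sup\Big\{\int f\,d\beta-\int f\,d\beta':\ \Lip(f)\leq1\Big\}.
\end{equation}
On a bounded set, $\dW{1}$ metrizes weak convergence \citep[Chapter 6]{villani}. In a Banach space, testing with linear functionals gives
\begin{equation}\label{eq:means}
\dW{1}(\beta,\beta')\geq\norm{\mean(\beta)-\mean(\beta')}.
\end{equation}
If $\beta$ and $\beta'$ are the normalized restrictions of a measure $\mu$ to bounded sets $B$ and $B'$, then leaving their common mass in place gives
\begin{equation}\label{eq:tv}
\dW{1}(\beta,\beta')\leq\diam(B\cup B')\,\frac{\mu(B\triangle B')}{\max(\mu(B),\mu(B'))}.
\end{equation}

\section{Framework and examples}\label{sec:framework}

\subsection{Contraction under the Wasserstein Transform}

On a metric measure space $(X,d,\alpha)$ we set
\[\m{\eps}{x}\coloneqq\frac{\alpha|_{B_\eps(x)}}{\alpha(B_\eps(x))},\qquad\dt{\eps}(x,y)\coloneqq\dW{1}\big(\m{\eps}{x},\m{\eps}{y}\big).\]
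This is the transform by local truncation with $p=1$, called LT-WT1 by \citet{jmsw}. It is the only instance that we study, so we simply call it WT.

\begin{definition}
A metric measure space is \emph{non-contracted} if $\dt{\eps}\geq d$ for all $\eps>0$. It is \emph{fixed} if $\dt{\eps}=d$ for all $\eps>0$.
\end{definition}

In the language of \citet{ollivier}, a space is non-contracted when the coarse Ricci curvature $1-\dt{\eps}/d$ is non-positive for all pairs and all scales. We always have $|\dt{\eps}-d|\leq2\eps$, which suggests the following normalization.

\begin{definition}[Local contraction and distortion]
For $x\in X$ and $\Lambda,\eps>0$, let
\[\con_\Lambda(x,\eps)\coloneqq\frac1\eps\iint\big(d(y,y')-\dt{\eps}(y,y')\big)_+\,\m{\Lambda\eps}{x}(dy)\,\m{\Lambda\eps}{x}(dy').\]
Define $\dis_\Lambda(x,\eps)$ in the same way, with the absolute value in place of the positive part. WT is \emph{asymptotically non-contracting at $x$} if $\lim_{\eps\to0}\con_\Lambda(x,\eps)=0$ for every $\Lambda$. It is \emph{asymptotically isometric at $x$} if $\lim_{\eps\to0}\dis_\Lambda(x,\eps)=0$ for every $\Lambda$.
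\end{definition}

No rate of convergence is required. We will also need the cost of the independent coupling.

\begin{definition}[Excess]
The \emph{excess} of a pair $(x,z)$ at scale $r$ is
\[Q_r(x,z)\coloneqq\iint d(x',z')\,\m{r}{x}(dx')\,\m{r}{z}(dz')-d(x,z).\]
\end{definition}

Note that $|Q_r|\leq2r$, and that $Q_r\geq0$ on a non-contracted space. These quantities pass to limits as follows.

\begin{lemma}\label{lm:limit}
Let $(X_j,d_j,\mu_j,o_j)$ converge to $(Y,d,\mu,o)$. Call $r$ \emph{good} if $(\mu\otimes\mu)\{d=r\}=0$, which excludes only countably many values.
\begin{enumerate}
\item Let $r$ be good, and let the spheres of radii $L,L'$ about $o$ be $\mu$-null. Then the integrals of $(d_j-d_j^{(r)})_+$, of $|d_j-d_j^{(r)}|$ and of the excess at scale $r$ over $B_L(o_j)\times B_{L'}(o_j)$, with respect to $\mu_j\otimes\mu_j$, converge to the corresponding integrals on $Y$.
\item If for every good $r$ we have $\dt{r}\geq d$ almost everywhere on $Y\times Y$, then $Y$ is non-contracted. If equality holds almost everywhere, then $Y$ is fixed.
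\end{enumerate}
In particular, if WT is asymptotically non-contracting (respectively, isometric) at $x$, then every tangent at $x$ is non-contracted (respectively, fixed).
\end{lemma}

\subsection{Examples}

\begin{example}[Normed spaces]\label{ex:normed}
A finite dimensional normed space with a Haar measure is fixed. Indeed, translation by $y-x$ gives $\dt{\eps}(x,y)\leq\norm{x-y}$, and \eqref{eq:means} gives the reverse inequality.
\end{example}

\begin{example}[Density alone is not sufficient]\label{ex:snow}
For $s>1$, the line with the distance $|x-y|^{1/s}$ and half the Lebesgue measure is $s$-uniform. It is its own tangent at every point, so by Theorem \ref{thm:bate} it is not rectifiable, even when $s$ is an integer. Other uniform spaces which are not normed spaces include all non-abelian Carnot groups and the cone $x_4^2=x_1^2+x_2^2+x_3^2$ of \citet{kp}.
\end{example}

\begin{example}[Non-contraction alone is not sufficient]
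\citet{fp} constructed a singular measure on the circle whose normalized restrictions to short arcs, after rescaling, converge to the uniform distribution. For this measure WT is asymptotically isometric at every point.
\end{example}

\begin{example}[The exponent must be $p=1$]\label{ex:p}
Let $1<p<\infty$, and consider Example \ref{ex:snow} with any $s\in(1,p]$. The cost $d^p=|x-y|^{p/s}$ is convex in $x-y$, so translation is optimal by Jensen's inequality. Hence $\dW{p}(\m{\eps}{x},\m{\eps}{y})=d(x,y)$ for all $x$, $y$ and $\eps$.
\end{example}

\section{Rigidity and rectifiability theorems}\label{sec:theory}

In Section \ref{sec:ms} we state the two structural results on which everything else depends. Section \ref{sec:rigid} contains the rigidity theorem, Section \ref{sec:rect} the characterizations of rectifiability, and Section \ref{sec:finite} a version for finite data sets.

\subsection{Coordinates in which mean shift is stationary}\label{sec:ms}

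\begin{definition}\label{def:negligible}
Let $(Y,d,\mu)$ be Ahlfors $s$-regular and let $o\in Y$. A bounded measurable function $F$ on $Y$ is \emph{negligible} if $\int_{B_R(o)}|F|\,d\mu=o(R^s)$ as $R\to\infty$. This does not depend on $o$. We say that $Y$ has \emph{vanishing excess} if $Q_r(x,\cdot)$ is negligible for almost every $(x,r)\in Y\times(0,\infty)$.
\end{definition}

\begin{theorem}[Existence of coordinates]\label{thm:coord}
Let $(Y,d,\mu)$ be Ahlfors $s$-regular with constant $C_0$, non-contracted, and with vanishing excess. Then $s$ is an integer, and there are an $s$-dimensional normed space $E$ and a bijection $\varphi:Y\to E$ such that for all $x,y\in Y$ and $r>0$
\[C_1^{-1}d(x,y)\leq\norm{\varphi(x)-\varphi(y)}\leq d(x,y)\qquad\text{and}\qquad\mean\big(\varphi_\#\m{r}{x}\big)=\varphi(x).\]
The constant $C_1$ depends only on $s$ and $C_0$.
\end{theorem}

By \eqref{eq:means}, data in a normed space which mean shift does not move at any scale are non-contracted. Theorem \ref{thm:coord} is a converse of this, in which the ambient normed space is part of the conclusion. One of the situations in which it applies involves a four point condition.

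\begin{definition}
A metric space is \emph{uniformly smooth} if for every $\eta>0$ there is $\Lambda>0$ such that
\[|d(x,z)-d(x',z)-d(x,z')+d(x',z')|\leq\eta r\]
whenever $r>0$, $d(x,x')<r$, $d(z,z')<r$ and $d(x,z)>\Lambda r$.
\end{definition}

\begin{remark}\label{rmk:smooth}
This property passes to subsets and to tangents. It holds in uniformly smooth Banach spaces, such as Hilbert spaces and $L^q$ for $1<q<\infty$, because the first order terms cancel when the norm is expanded at $x-z$. It also holds in $\mathrm{CAT}(0)$ spaces. There, the same alternating sum of the \emph{squared} distances has absolute value at most $2r^2$ by the quadruple inequality \citep[Section 2]{sturm}, so the sum above is $O(r^2/d(x,z))$.
\end{remark}

\begin{proposition}\label{prop:excess}
Let $Y$ be Ahlfors $s$-regular and non-contracted.
\begin{enumerate}
\item If $Y$ is $s$-uniform, then it has vanishing excess.
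\item If $Y$ is fixed and uniformly smooth, then it has vanishing excess.
\item In all cases there are points $a_j\in Y$ such that $(Y,d,\mu,a_j)$ converges to a non-contracted Ahlfors $s$-regular space with vanishing excess.
\end{enumerate}
\end{proposition}

\subsection{WT on uniform spaces}\label{sec:rigid}

For uniform spaces the coordinates of Theorem \ref{thm:coord} turn out to be isometric.

\begin{theorem}[Rigidity]\label{thm:rigid}
For an $s$-uniform metric measure space $Y$, the following are equivalent:
\begin{enumerate}
\item $Y$ is non-contracted;
\item $Y$ is fixed;
\item $s$ is an integer and $Y$ is isometric to an $s$-dimensional normed space, with a Haar measure.
\end{enumerate}
\end{theorem}

In particular, WT shortens some distance in each of the spaces of Example \ref{ex:snow}.

\subsection{WT as a test for rectifiability}\label{sec:rect}

In this section $(X,d,\alpha)$ is any metric measure space with $\alpha(X)=1$.

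\begin{theorem}[Characterization of rectifiability]\label{thm:main}
For every real $s>0$, the following are equivalent:
\begin{enumerate}
\item $s$ is an integer and $\alpha$ is $s$-rectifiable;
\item $\alpha$ has an $s$-density and WT is asymptotically isometric almost everywhere;
\item $\alpha$ has an $s$-density and WT is asymptotically non-contracting almost everywhere.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume 1. The density exists by Theorem \ref{thm:kirchheim}. For each set $S$ of Lemma \ref{lm:tangents}, the measure $\Hm^s|_S$ is rectifiable. By Theorem \ref{thm:bate} and Lemma \ref{lm:tangents}, at almost every $x$ the rescalings of $X$ therefore converge to a normed space with a Haar measure. This space is fixed and its spheres are null. Lemma \ref{lm:limit} with $r=1$ and $L=L'=\Lambda$ gives $\dis_\Lambda(x,\eps)\to0$. So 1 implies 2, and clearly 2 implies 3.

Assume 3, and let $S$ be a set from Lemma \ref{lm:tangents} with positive measure. At almost every $x\in S$, every tangent is $s$-uniform, and it is non-contracted by Lemma \ref{lm:limit}. By Theorem \ref{thm:rigid}, $s$ is an integer and every tangent is an $s$-dimensional normed space, hence is $\sqrt s$-bi-Lipschitz equivalent to $\R^s$. Theorem \ref{thm:bate} shows that $\Hm^s|_S$ is rectifiable, and so is $\alpha|_S$.
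\end{proof}

In uniformly smooth spaces, the existence of the density need not be assumed, and WT alone decides rectifiability.

\begin{theorem}[Uniformly smooth spaces]\label{thm:smooth}
Let $X$ be uniformly smooth and let $\alpha$ have bounded $s$-densities. Then WT is asymptotically isometric almost everywhere if and only if $s$ is an integer and $\alpha$ is $s$-rectifiable.
\end{theorem}

\begin{proof}
One direction is contained in Theorem \ref{thm:main}. For the other, let $S$ be as in Lemma \ref{lm:tangents}. At almost every $x\in S$, all tangents are fixed, uniformly smooth, and Ahlfors $s$-regular with a common constant. By Proposition \ref{prop:excess} and Theorem \ref{thm:coord}, $s$ is an integer and these tangents are bi-Lipschitz equivalent to $\R^s$ with a common constant. We conclude by Theorem \ref{thm:bate}.
\end{proof}

The integrality of the dimension needs neither smoothness nor the existence of the density.

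\begin{theorem}[WT contracts fractals]\label{thm:fractal}
If $\alpha$ has bounded $s$-densities and $s$ is not an integer, then at almost every $x$ there is $\Lambda$ with $\limsup_{\eps\to0}\con_\Lambda(x,\eps)>0$.
\end{theorem}

\begin{proof}
Let $x$ satisfy the conclusions of Lemma \ref{lm:tangents}. If WT were asymptotically non-contracting at $x$, then a tangent at $x$ would be Ahlfors $s$-regular and non-contracted. Part 3 of Proposition \ref{prop:excess} and Theorem \ref{thm:coord} would force $s$ to be an integer.
\end{proof}

Theorem \ref{thm:main} also has a consequence for mean shift, with no condition on the norm.

\begin{corollary}
Let $X$ be a closed subset of a separable Banach space, and let $\alpha$ have an $s$-density. If $\norm{\mean(\m{\eps}{x})-x}=o(\eps)$ for almost every $x$, then $s$ is an integer and $\alpha$ is $s$-rectifiable.
\end{corollary}

\begin{proof}
Let $b_k(y)\coloneqq\sup_{\eps<1/k}\eps^{-1}\norm{\mean(\m{\eps}{y})-y}\leq1$. By \eqref{eq:means}, $\con_\Lambda(x,\eps)\leq2\int b_k\,d\m{\Lambda\eps}{x}$ when $\eps<1/k$. At almost every $x$, the right hand side tends to $2b_k(x)$ as $\eps\to0$, and $b_k(x)\to0$ as $k\to\infty$. So condition 3 of Theorem \ref{thm:main} holds.
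\end{proof}

\begin{remark}
We do not know whether Theorem \ref{thm:smooth} holds without uniform smoothness. It would suffice to show that every fixed Ahlfors regular space has vanishing excess.
\end{remark}

\subsection{A stability theorem for finite data sets}\label{sec:finite}

The next result involves only a bounded range of scales, so it applies to finite spaces. It certifies local flatness from neighbor counts and the output of WT.

\begin{theorem}[Stability of rigidity]\label{thm:finite}
For all $s,\eta>0$ there is $\delta>0$ with the following property. Let $(X,d,\alpha)$ be a metric measure space, let $o\in X$, and let $r,\theta>0$. Suppose that for all $x,y\in B_{r/\delta}(o)$ and all $\eps\in[\delta r,r/\delta]$
\[\left|\frac{\alpha(B_\eps(x))}{\theta\eps^s}-1\right|\leq\delta\qquad\text{and}\qquad\dt{\eps}(x,y)\geq d(x,y)-\delta r.\]
Then $s$ is an integer, and $B_r(o)$ is within Gromov-Hausdorff distance $\eta r$ of a ball of radius $r$ in an $s$-dimensional normed space.
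\end{theorem}

\begin{proof}
Otherwise there are counterexamples $(X_j,o_j)$ with $\delta_j\to0$, which we rescale so that $r=\theta=1$. The mass bounds control covering numbers at every fixed scale. By the compactness theorems of Gromov and Prokhorov, a subsequence converges in the pointed measured Gromov-Hausdorff sense. The limit is $s$-uniform, and it is non-contracted by Lemma \ref{lm:limit}. By Theorem \ref{thm:rigid} it is an $s$-dimensional normed space. Since this is a length space, the balls $B_1(o_j)$ converge to its unit ball, a contradiction.
\end{proof}

The number $\delta$ is independent of the number of points and of any ambient space. The proof does not give an explicit value for it.

\section{Relegated proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma \ref{lm:tangents}]
By inner regularity, almost all of $X$ is covered by countably many compact sets $S$, each with constants $C,r_0$ such that $C^{-1}r^s\leq\alpha(B_r(y))\leq Cr^s$ for $y\in S$ and $r\leq r_0$. If $\alpha$ has an $s$-density, the theorems of Egorov and Lusin allow us to assume also that $\alpha(B_r(y))/r^s$ converges uniformly on $S$ to a continuous function. The usual comparison of measures by their densities \citep[2.10.19]{federer} gives $\Hm^s|_S=f\alpha$, where $f$ vanishes off $S$ and lies between two positive constants on $S$.

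Let $x\in S$ be a Lebesgue point of $f$ with respect to $\alpha$. Then $\Hm^s|_S-f(x)\alpha$ has total variation $o(r^s)$ on $B_r(x)$. This proves 1, and shows that $\alpha(B_r(x)\setminus S)=o(r^s)$. The mass bounds control the covering numbers of balls in $(S,d/r_j)$, so 2 follows from the compactness theorems of Gromov and Prokhorov. Finally, every point $y$ of a tangent is a limit of points $y_j\in S$. For $t'>t$, the rescaled measures $\mu_j$ satisfy
\[\limsup_j\mu_j(B_t(y_j))\leq\mu(B_t(y))\leq\liminf_j\mu_j(B_{t'}(y_j)).\]
This gives 3 with $C_0=C^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:limit}]
Suppose that $x_j\in X_j$ converges to $x\in Y$ and that the sphere of radius $r$ about $x$ is null. Then $\m{r}{x_j}\to\m{r}{x}$ weakly, hence in $\dW{1}$. Consequently, each of the three integrands converges along every sequence $(x_j,y_j)\to(x,y)$ for which the spheres of radius $r$ about $x$ and $y$ are null. When $r$ is good, this is the case for almost every $(x,y)$. The integrands are bounded by $2r$, so 1 follows from the extended continuous mapping theorem \citep[Theorem 1.11.1]{vw}.

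For 2, fix $x,y\in Y$ and $r>0$. Choose good radii $r'\downarrow r$ for which the spheres about $x$ and $y$ are null. Applying the previous paragraph to the constant sequence $X_j=Y$ shows that $\dt{r'}$ is continuous at $(x,y)$. Since $\mu$ has full support, the relation between $\dt{r'}$ and $d$ which holds almost everywhere also holds at $(x,y)$. Balls are closed, so $\dt{r'}(x,y)\to\dt{r}(x,y)$.

For a tangent defined by scales $r_j$, the last assertion follows by taking $\eps=rr_j$ and $\Lambda=L/r$.
\end{proof}

\paragraph{Notation for the remaining proofs.} From now on $(Y,d,\mu)$ is Ahlfors $s$-regular and non-contracted. Constants denoted by $C$ depend only on $s$ and $C_0$. Constants implicit in $O(\cdot)$ may also depend on the data which are fixed in the limit under consideration. Fix $o\in Y$ and write
\[B_R\coloneqq B_R(o),\quad\rho(z)\coloneqq d(o,z),\quad u_z(x)\coloneqq d(x,z)-\rho(z),\]
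\[A_rf(x)\coloneqq\int f\,d\m{r}{x},\quad V_r(x)\coloneqq\mu(B_r(x)).\]

We record three identities. First, let $f$ be Lipschitz and let $\phi$ be bounded and measurable with bounded support. Symmetrizing in $z$ and $z'$ gives the summation by parts formula
\begin{equation}\label{eq:parts}
\int\phi\,(A_rf-f)\,V_r\,d\mu=-\frac12\iint_{d(z,z')\leq r}\big(\phi(z')-\phi(z)\big)\big(f(z')-f(z)\big)\,\mu(dz)\,\mu(dz').
\end{equation}

Second, let $\psi_R(z)\coloneqq(1-\rho(z)/R)_+$ and $G_R(t)\coloneqq\frac R2(1-t/R)_+^2$. The derivative $G_R'$ is $\frac1R$-Lipschitz and $G_R'\circ\rho=-\psi_R$. Hence
\begin{equation}\label{eq:taylor}
\big|G_R(d(x,z))-G_R(\rho(z))+\psi_R(z)\,u_z(x)\big|\leq\frac{\rho(x)^2}{2R}\,\mathbf 1_{B_{R+\rho(x)}}(z).
\end{equation}
Since $\psi_R\geq\frac12$ on $B_{R/2}$, a bounded function $F\geq0$ is negligible as soon as $\int\psi_RF\,d\mu=o(R^s)$.

Third, for fixed $x$ and $r$ let
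\[g(z)\coloneqq\int d(x',z)\,\m{r}{x}(dx'),\qquad h(z)\coloneqq g(z)-d(x,z)=A_ru_z(x)-u_z(x).\]
Then $g$ is $1$-Lipschitz, $|h|\leq r$, and
\begin{equation}\label{eq:split}
Q_r(x,\cdot)=(A_rg-g)+h.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:excess}]
1. Fix $x$ and $r$. Since $V_r$ is constant and $\psi_R$ is $\frac1R$-Lipschitz, \eqref{eq:parts} gives $\int\psi_R(A_rg-g)\,d\mu=O(R^{s-1})$. By uniformity, $\int G_R(d(x',z))\,\mu(dz)$ does not depend on $x'$. Integrating \eqref{eq:taylor} in $z$ therefore gives
\[\int\psi_R(z)\,u_z(x')\,\mu(dz)=O(R^{s-1})\]
uniformly for $x'\in B_r(x)$, and so $\int\psi_Rh\,d\mu=O(R^{s-1})$. By \eqref{eq:split}, $\int\psi_RQ_r(x,\cdot)\,d\mu=O(R^{s-1})$. Since $Q_r\geq0$, the function $Q_r(x,\cdot)$ is negligible.

2. Fix $x$ and $r$. On $B_r(x)\times B_r(z)$, uniform smoothness gives
\[d(x',z')=d(x',z)+d(x,z')-d(x,z)+o(1)\]
uniformly as $\rho(z)\to\infty$. Hence all couplings of $\m{r}{x}$ and $\m{r}{z}$ have the same cost up to $o(1)$. Since $Y$ is fixed, the optimal cost is $d(x,z)$. Thus $Q_r(x,z)\to0$.

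3. We apply \eqref{eq:parts} on $Y\times Y$, with the measure $\mu\otimes\mu$ and the maximum metric, whose balls are products of balls. The function $f=d$ is $2$-Lipschitz there, and $A_rf-f=Q_r\geq0$. Taking $\phi(x,z)=\psi_{2R}(x)\psi_{2R}(z)$ with an arbitrary base point $a$, we obtain
\begin{equation}\label{eq:average}
\int_{B_R(a)}\int_{B_R(a)}Q_r\,d\mu\,d\mu\leq Cr^2R^{2s-1}\qquad\text{for all $r\leq R$.}
\end{equation}
For integers $k\geq1$ define
\[F_k(a)\coloneqq2^{-ks}\int_0^k\int_{B_k(a)}\int_{B_{2^k}(a)}Q_r(x,z)\,\mu(dz)\,\mu(dx)\,dr.\]
By Fubini's theorem and \eqref{eq:average} with $R=2^{k+1}$, the mean of $F_k$ over any ball of radius $2^k$ is at most $Ck^{s+3}2^{-k}$. By covering, the same bound holds for any ball of radius $2^j$ with $j\geq k$. These bounds are summable in $k$, so there are points $a_j$ with $\sum_{k\leq j}F_k(a_j)\leq C$.

A subsequence of $(Y,d,\mu,a_j)$ converges to an Ahlfors $s$-regular space $(Y',d',\mu',o')$, which is non-contracted by Lemma \ref{lm:limit}. Define $F_k'$ on $Y'$ in the same way as $F_k$, but with open balls about $o'$. Lemma \ref{lm:limit} and Fatou's lemma give $\sum_kF_k'(o')\leq C$. Hence, for almost every $(x,r)$, the numbers
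\[2^{-ks}\int_{d'(o',z)<2^k}Q_r(x,z)\,\mu'(dz)\]
are summable in $k$. So they tend to zero, and $Y'$ has vanishing excess.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:coord}]
We begin by showing that typical remote distance functions almost have the mean value property.

\begin{lemma}\label{lm:harmonic}
If $Q_r(x,\cdot)$ is negligible, then so is $h(z)=A_ru_z(x)-u_z(x)$.
\end{lemma}

\begin{proof}
Fix $z$, and let $\pi_0\coloneqq\m{r}{x}\otimes\m{r}{z}$. For a function $F$ of $(x',z')$, let $PF$ be obtained by subtracting first its $\m{r}{x}$-mean in $x'$ and then the $\m{r}{z}$-mean in $z'$ of the result. The operator $P$ is self-adjoint on $L^2(\pi_0)$, and $|PF|\leq4\sup|F|$. Let $c\coloneqq Pd$ and $\gamma(z)\coloneqq\int|c|\,d\pi_0$. The measure
\[\pi\coloneqq\Big(1-\tfrac14P(\operatorname{sign}c)\Big)\pi_0\]
is non-negative and has the same marginals as $\pi_0$. Since $Y$ is non-contracted,
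\[d(x,z)\leq\int d\,d\pi=d(x,z)+Q_r(x,z)-\tfrac14\gamma(z).\]
Hence $\gamma\leq4Q_r(x,\cdot)$, and $\gamma$ is negligible.

The function $c$ is $2$-Lipschitz in each variable, and $c(x,z')=A_rh(z)-h(z')$. For $\tau\in(0,1)$, we compare the values of $c$ at the centers $x$ and $z$ with its averages over $B_{\tau r}(x)$ and $B_{\tau r}(z)$. This gives
\[\omega(z)\coloneqq\int|h(z')-h(z)|\,\m{r}{z}(dz')\leq\int|c(x,z')|\,\m{r}{z}(dz')+|c(x,z)|\leq6\tau r+C\tau^{-2s}\gamma(z).\]
Since $\tau$ is arbitrary, $\omega$ is negligible.

Now multiply \eqref{eq:split} by $\psi_RhV_r$ and integrate:
\[\int\psi_Rh^2V_r\,d\mu=\int\psi_Rh\,Q_r(x,\cdot)\,V_r\,d\mu-\int\psi_Rh\,(A_rg-g)\,V_r\,d\mu.\]
The first term on the right is $o(R^s)$ by hypothesis. When $d(z,z')\leq r$, we have
\[|(\psi_Rh)(z')-(\psi_Rh)(z)|\leq\psi_R(z)\,|h(z')-h(z)|+\frac{r^2}{R}\mathbf 1_{B_{R+r}}(z).\]
So by \eqref{eq:parts} the second term is $O\big(\int_{B_R}\omega\,d\mu\big)+O(R^{s-1})=o(R^s)$. Since $V_r$ is bounded below, $h^2$ is negligible, and hence so is $h$.
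\end{proof}

Call a continuous function $f$ \emph{harmonic} if $A_rf(x)=f(x)$ for all $x$ and $r$. This is equivalent to
\begin{equation}\label{eq:kernel}
\int k(d(x,z))\big(f(z)-f(x)\big)\,\mu(dz)=0
\end{equation}
for all $x$ and all Lipschitz $k:[0,\infty)\to\R$ with bounded support. Indeed, $k(t)=-\int_0^\infty k'(r)\mathbf 1_{t\leq r}\,dr$, and conversely $\mathbf 1_{[0,r]}$ is a decreasing limit of such functions $k$. The left hand side of \eqref{eq:kernel} is continuous in $x$. So $f$ is harmonic as soon as $A_rf(x)=f(x)$ for almost every $(x,r)$.

Let $H$ be the space of Lipschitz harmonic functions vanishing at $o$, with the norm $\Lip$, and let $H_1$ be its closed unit ball.

\begin{claim}\label{cl:ell}
There is a Borel map $z\mapsto\ell_z\in H_1$ such that $z\mapsto u_z(x)-\ell_z(x)$ is negligible for every $x\in Y$.
\end{claim}

\begin{proof}
Let $\mathcal L$ be the set of $1$-Lipschitz functions vanishing at $o$, with a metric inducing locally uniform convergence. It is compact, it contains every $u_z$, and $H_1$ is a closed subset of it. Let $\sigma$ be any weak limit of the distributions of $u_z$ under $\m{R}{o}(dz)$, along a sequence $R\to\infty$. For almost every $(x,r)$, Lemma \ref{lm:harmonic} shows that the continuous function $u\mapsto|A_ru(x)-u(x)|$ has zero integral against $\sigma$, so it vanishes on the support of $\sigma$. Thus $\sigma$ is supported in $H_1$. This holds for every such limit, so the distance from $u_z$ to $H_1$ is negligible. Let $\ell_z$ be a Borel choice of a point of $H_1$ nearest to $u_z$. The claim follows because evaluation at $x$ is bounded and uniformly continuous on $\mathcal L$.
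\end{proof}

Next we use non-contraction at large scales.

\begin{claim}\label{cl:separate}
For all $x,y\in Y$ we have $d(x,y)\leq C_1\sup_{f\in H_1}|f(x)-f(y)|$, where $C_1=C_1(s,C_0)$.
\end{claim}

\begin{proof}
For $t\geq d(x,y)$, inequality \eqref{eq:tv} gives
\[d(x,y)\leq\dt{t}(x,y)\leq3C_0\,t^{1-s}\mu\big(B_t(x)\triangle B_t(y)\big).\]
A point $z$ belongs to this symmetric difference for an interval of values of $t$ of length $|u_z(x)-u_z(y)|$. Averaging over $t\in[R/4,R/2]$, we obtain for all large $R$
\[d(x,y)\leq CR^{-s}\int_{B_R}|u_z(x)-u_z(y)|\,\mu(dz).\]
By Claim \ref{cl:ell}, we may replace $u_z$ by $\ell_z$ in the limit $R\to\infty$.
\end{proof}

\begin{claim}\label{cl:dim}
$\dim H\leq s$.
\end{claim}

\begin{proof}
Let $Z_R\coloneqq\int G_R(\rho)\,d\mu$, which is comparable to $R^{s+1}$. Define $T_R:H\to H$ by
\[T_Rf\coloneqq-\frac1{Z_R}\int\psi_R(z)\,f(z)\,\ell_z\,\mu(dz).\]
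Let $f\in H$ and $x\in Y$. Applying \eqref{eq:kernel} with $k=G_R$, at $x$ and at $o$, gives
\[f(x)\int G_R(d(x,z))\,\mu(dz)=\int\big(G_R(d(x,z))-G_R(\rho(z))\big)f(z)\,\mu(dz).\]
The left hand side is $f(x)Z_R+O(R^s)$. Since $|f|\leq\Lip(f)\,\rho$, inequality \eqref{eq:taylor} and Claim \ref{cl:ell} show that the right hand side is $Z_R\,T_Rf(x)+o(R^{s+1})$. Therefore
\begin{equation}\label{eq:reproduce}
T_Rf(x)\to f(x)\qquad\text{as }R\to\infty.
\end{equation}

Each $\ell_z$ is $1$-Lipschitz, so \eqref{eq:reproduce} implies
\[\Lip(f)\leq C_2\liminf_{R\to\infty}\frac1R\sup_{B_R}|f|,\qquad C_2=C_2(s,C_0).\]
Suppose that $f_1,\ldots,f_k\in H_1$ satisfy $\Lip(f_i-f_j)\geq\frac12$ for $i\neq j$. For large $R$, the functions $f_i/R$ are then $\frac1{3C_2}$-separated in the supremum norm on $B_R$. They are $\frac1R$-Lipschitz, so they remain $\frac1{6C_2}$-separated on an $\frac R{12C_2}$-net of $B_R$. They are bounded by $1$ there, and the size of the net can be bounded in terms of $s$ and $C_0$. Hence $k\leq C$, and by Riesz's lemma $n\coloneqq\dim H$ is finite.

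Now \eqref{eq:reproduce} says that $T_R$ converges to the identity of $H$. The operator $f\mapsto f(z)\ell_z$ has trace $\ell_z(z)$, and $-\ell_z(z)\leq\rho(z)$. Thus
\begin{equation}\label{eq:trace}
n+o(1)=\tr(T_R)=-\frac1{Z_R}\int\psi_R(z)\,\ell_z(z)\,\mu(dz)\leq\frac1{Z_R}\int\psi_R\,\rho\,d\mu\eqqcolon s_R.
\end{equation}
Let $I(R)\coloneqq\int\psi_R^2\,d\mu=2Z_R/R$. Differentiating under the integral gives $s_R=RI'(R)/I(R)$. Since $I(R)$ is comparable to $R^s$,
\[\int_1^Ls_R\,\frac{dR}R=s\log L+O(1)\qquad\text{as }L\to\infty.\]
Hence $\liminf_{R\to\infty}s_R\leq s$, and $n\leq s$.
\end{proof}

We now finish the proof of Theorem \ref{thm:coord}. Let $E$ be the dual of $H$, and let $\varphi(x)\in E$ be evaluation at $x$. Then
\begin{equation}\label{eq:norm}
\norm{\varphi(x)-\varphi(y)}=\sup\{f(x)-f(y):\ f\text{ is harmonic and }\Lip(f)\leq1\}.
\end{equation}
The bi-Lipschitz bounds follow from Claim \ref{cl:separate}, and $\mean(\varphi_\#\m{r}{x})=\varphi(x)$ holds by harmonicity. Since $Y$ has Hausdorff dimension $s$, we get $s\leq\dim E=n$. Together with Claim \ref{cl:dim}, this gives $s=n$.

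It remains to show that $\varphi$ is onto. Its image is closed because $Y$ is complete. Suppose that $a\in E\setminus\varphi(Y)$. Fix an inner product on $E$ with norm $|\cdot|$, let $\varphi(x)$ be a point of $\varphi(Y)$ nearest to $a$ in this norm, and let $e\coloneqq\varphi(x)-a\neq0$. For $y\in B_r(x)$, the vector $v(y)\coloneqq\varphi(y)-\varphi(x)$ satisfies $|v(y)+e|\geq|e|$. Hence
\[\langle v(y),e\rangle\geq-\tfrac12|v(y)|^2\geq-Kr^2,\]
where $K$ does not depend on $r$. The function $\langle v,e\rangle$ has mean zero with respect to $\m{r}{x}$, so the mean of its absolute value is at most $2Kr^2$. Consequently, at least half of the mass of $B_r(x)$ is mapped by $v$ into a slab of diameter $O(r)$ and thickness $O(r^2)$. This slab is covered by $O(r^{1-n})$ balls of radius $r^2$, and the preimage of each has mass $O(r^{2n})$. Thus $\mu(B_r(x))=O(r^{n+1})$ as $r\to0$, which contradicts Ahlfors regularity.
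\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rigid}]
By Example \ref{ex:normed}, 3 implies 2, and clearly 2 implies 1. Assume 1. By Proposition \ref{prop:excess}, Theorem \ref{thm:coord} applies, and we keep the notation of its proof. In particular $s=n$. We identify $Y$ with $E$ through $\varphi$. Then $o=0$, each $\ell_z$ is a linear functional of norm at most $1$, and
\[\norm{x-y}\leq d(x,y)\leq C_1\norm{x-y}.\]
The symbol $B_t(x)$ continues to denote a ball for $d$. Let $\lambda$ be the Haar measure which gives mass $1$ to the unit ball of $E$. Since $\mu$ is Ahlfors $n$-regular, $\mu=w\lambda$ with $w$ between two positive constants. So negligibility can equally be tested with $\lambda$ and with balls for the norm. We will prove that
\begin{equation}\label{eq:goal}
d(0,v)\leq\norm v\qquad\text{for all }v\in E.
\end{equation}
The point is that, at large scales, $\m{t}{v}$ is close to a translate of $\m{t}{0}$.

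\emph{Step 1: the distance is asymptotic to the norm.} By uniformity $I(R)$ is a multiple of $R^n$, so $s_R=n$. Then \eqref{eq:trace} gives
\[\int\psi_R(z)\big(\rho(z)+\ell_z(z)\big)\,\mu(dz)=o(R^{n+1}).\]
The function $\rho(z)+\ell_z(z)$ is the sum of the non-negative functions $\rho(z)-\norm z$ and $\norm z+\ell_z(z)$. Writing $\hat z\coloneqq z/\norm z$, we deduce that $\rho(z)/\norm z-1$ and $1+\ell_z(\hat z)$ are negligible. If $\rho(z)-\norm z\geq\eta\norm z$ at a point $z$, then by Lipschitz continuity a comparable inequality holds on a ball about $z$ of radius proportional to $\norm z$. For fixed $\eta>0$, negligibility excludes this when $\norm z$ is large. Hence
\begin{equation}\label{eq:asymptotic}
\rho(z)=\norm z+o(\norm z)\qquad\text{as }\norm z\to\infty.
\end{equation}

\emph{Step 2: the measure is asymptotic to $\lambda$.} By Theorem \ref{thm:kirchheim}, at almost every $z$ there is a norm $N_z$ with $d(z,z+v)=N_z(v)+o(\norm v)$. It satisfies $\norm\cdot\leq N_z\leq C_1\norm\cdot$. Letting $r\to0$ in $\mu(B_r(z))=r^n$ at a Lebesgue point of $w$, we find
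\[w(z)\,\lambda\{N_z\leq1\}=1.\]
In particular $w\geq1$. On the other hand, \eqref{eq:asymptotic} gives $\mu\{\norm z\leq R\}\leq(R+o(R))^n$. Therefore $w-1$ is negligible. The norms between $\norm\cdot$ and $C_1\norm\cdot$ form a compact set, in which only $\norm\cdot$ has a unit ball of measure $1$. It follows that the non-negative function
\[\chi(z)\coloneqq\max_{\norm v=1}N_z(v)-1\]
is negligible as well.

\emph{Step 3: large balls are almost translates of each other.} Let $J(z)$ be the derivative of the norm at $z$. It exists almost everywhere and is homogeneous of degree zero. We use the following observation about a bounded measurable family of linear functionals $\xi_z$:
\begin{equation}\label{eq:norming}
\text{if $(\norm{\xi_z}-1)_+$ and $\xi_z(\hat z)-1$ are negligible, then so is $\norm{\xi_z-J(z)}$.}
\end{equation}
Indeed, every sequence $R\to\infty$ has a subsequence along which $\limsup\norm{\xi_{Rz}}\leq1$ and $\xi_{Rz}(\hat z)\to1$ for almost every $z$ in the unit ball. Where the norm is differentiable, $J(z)$ is the only functional of norm at most $1$ with value $1$ at $\hat z$. So $\xi_{Rz}\to J(z)$ almost everywhere, and dominated convergence gives \eqref{eq:norming}.

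By Step 1, \eqref{eq:norming} applies to $\xi_z=-\ell_z$. It also applies to the derivative $\xi_z=D\rho(z)$. To see this, note that $\norm{D\rho}\leq1+\chi$ almost everywhere. Integrating by parts along rays and using \eqref{eq:asymptotic}, we get
\[\int_{\norm z\leq R}D\rho(z)\hat z\,\lambda(dz)=R^n+o(R^n).\]
So the non-negative function $1+\chi(z)-D\rho(z)\hat z$ is negligible, as required.

Fix $v\in E$. By Claim \ref{cl:ell} and the first application of \eqref{eq:norming}, the function $d(v,z)-\rho(z)=u_z(v)$ differs from $-J(z)v$ by a negligible function. The same is true of
\[\rho(z-v)-\rho(z)=-\int_0^1D\rho(z-\tau v)\,v\,d\tau.\]
Here we use the second application of \eqref{eq:norming}, and the fact that $\norm{J(z-\tau v)-J(z)}$ is negligible uniformly in $\tau\in[0,1]$, by homogeneity and the continuity of translations in $L^1$. We conclude that
\[\Delta(z)\coloneqq d(v,z)-\rho(z-v)\]
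is negligible.

\emph{Step 4: conclusion.} Let $R$ be large and let $t\in[R,2R]$. Let $f$ be $1$-Lipschitz for $d$, with $f(0)=0$. Write $B_t+v=\{z:\rho(z-v)\leq t\}$ for the translate of $B_t$. Since $B_t(v)$ and $B_t$ both have mass $t^n$,
\begin{align*}
t^n\Big(\int f\,d\m{t}{v}-\int f\,d\m{t}{0}\Big)={}&\int_{B_t}\big(f(z+v)-f(z)\big)\,\lambda(dz)\\
&+\int f\,\big(\mathbf 1_{B_t(v)}-\mathbf 1_{B_t+v}\big)\,d\lambda+\int f\,(w-1)\big(\mathbf 1_{B_t(v)}-\mathbf 1_{B_t}\big)\,d\lambda.
\end{align*}
For almost every $z$, we have
\[f(z+v)-f(z)\leq d(z,z+v)\leq\int_0^1N_{z+\tau v}(v)\,d\tau\leq\norm v\int_0^1\big(1+\chi(z+\tau v)\big)\,d\tau.\]
Since $\lambda(B_t)\leq t^n$ and $\chi$ is negligible, the first integral is at most $t^n\norm v+o(R^n)$, uniformly in $f$ and $t$. In the other two integrals $|f|\leq CR$. So their sum is at most $CR\,M(t)$, where
\[M(t)\coloneqq\lambda\big(B_t(v)\triangle(B_t+v)\big)+\int_{B_t(v)\triangle B_t}(w-1)\,d\lambda.\]
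By Fubini's theorem and Steps 2 and 3,
\[\int_R^{2R}M(t)\,dt\leq\int_{\norm z\leq3R}\big(|\Delta(z)|+\rho(v)(w(z)-1)\big)\,\lambda(dz)=o(R^n).\]
We may therefore choose $t\in[R,2R]$, independently of $f$, with $R\,M(t)=o(R^n)$. Taking the supremum over $f$ in \eqref{eq:duality} and using non-contraction, we obtain
\[d(0,v)\leq\dt{t}(0,v)\leq\norm v+o(1)\qquad\text{as }R\to\infty.\]
This proves \eqref{eq:goal}.

The base point $o$ was arbitrary, and the right hand side of \eqref{eq:norm} does not depend on it. Hence $d(x,y)=\norm{\varphi(x)-\varphi(y)}$ for all $x,y\in Y$. Finally, $N_z=\norm\cdot$ for almost every $z$, so $w=1$ and $\mu=\lambda$.
\end{proof}

\end{document}
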